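# Structure learning of quantum dynamics from a single monitored trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the interactions of a quantum many-body system can be learned just by watching it. An $n$-qubit system starts in an unknown state and evolves under an unknown $k$-local Lindbladian. Each qubit is measured at independent Poisson times along random Pauli axes, with a known rate and sharpness that may be arbitrarily small constants. The learner receives one measurement record. It prepares no states, applies no gates, and never resets the system.

For constant locality, degree and one-site energy, with unknown interaction terms and no mixing assumption, we prove the following.

1. A record of length $\widetilde O(\log(n)/\varepsilon^2)$ determines every coefficient to error $\varepsilon$. This is optimal up to factors logarithmic in $1/\varepsilon$.
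2. From a record of length $\widetilde O(\log(n)/\varepsilon^4)$, the coefficients can be computed in time $\widetilde O(n^2\log(n)/\varepsilon^4)$, for every constant $k$.
3. The exponent $4$ is optimal for non-projective measurements, unless sparse parity with noise is fixed-parameter tractable. No algorithm whose running-time exponent is independent of the locality and the energy achieves a smaller one.

For Hamiltonians we remove the degree bound, at the cost of a factor $\log n$ in the record length and $1/\varepsilon^2$ in the running time.

## 1 Introduction

This paper is about *structure learning*: recovering the generator of a quantum system's dynamics without being told which interactions are present. Bakshi, Liu, Moitra, and Tang [BLMT24] solved this problem for $k$-local Hamiltonians with evolution time logarithmic in $n$. Their classical running time is nearly quadratic in $n$, although there are about $n^k$ possible interactions. By contrast, learning from Gibbs states contains sparse parity with noise, which is believed to take time $n^{\Omega(k)}$ [KM17].

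Their learner is an active experimenter. It prepares fresh states, interleaves the unknown evolution with a known one, and finds the terms with Goldreich–Levin queries, which reuse part of an input many times. Later work removes the interleaved control and allows dissipation [LTW26], but still prepares a fresh state for every experiment.

Classically, none of this is needed. A Markov random field can be learned from one passively observed trajectory of its Glauber dynamics, even in nearly quadratic time [BGS18, GMM25]. The quantum setting has additional obstacles. The state is never observed, each observation disturbs it, and the likelihood of a record is defined by a $2^n$-dimensional evolution.

> **Question 1.** *Can local quantum dynamics be learned efficiently from one measurement record, when the learner chooses nothing?*

There is also the question of what is responsible for the quadratic running time in [BLMT24].

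> **Question 2.** *Does access to dynamics alone remove the $n^{\Omega(k)}$ barrier, or are chosen inputs essential?*

### 1.1 Results

We consider Lindbladians
$$\mathcal L(\rho)=-\mathrm i\sum_{P\ne I}\lambda_P[P,\rho]+\sum_{P,Q\ne I}D_{P,Q}\Big(P\rho Q-\tfrac12\{QP,\rho\}\Big),\qquad D\succeq0, \tag{1}$$
where $P,Q$ are Pauli operators. Every term acts on at most $k$ qubits. Each qubit meets at most $d$ terms (the *degree*), whose coefficients have total modulus at most $g$ (the *one-site energy*). Hamiltonian dynamics is the case $D=0$.

Each single-qubit Pauli $\sigma$ is measured at the times of its own Poisson clock of rate $\gamma$, with Kraus operators $\sqrt{(I\pm\mu\sigma)/2}$. We call $\mu\in(0,1]$ the *sharpness*; $\mu=1$ is a projective measurement. The learner knows $k,d,g,\gamma,\mu$ and sees the record on an interval $[0,T]$. Throughout, $\widetilde O$ hides powers of $\log(1/\varepsilon)$.

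**Theorem 1.1 (Learning from one trajectory; see Theorem 5.1).** *Let $k,d,g,\gamma,\mu$ be positive constants. There is a classical algorithm with the following guarantees, for every such $\mathcal L$ and every initial state.*

1. *(Accuracy) With probability $0.99$, it estimates every $\lambda_P$ and $D_{P,Q}$ to error $\varepsilon$, and reports no term that is absent.*
2. *(Observation time) It uses one record of length $T=\widetilde O(\log(n)/\varepsilon^4)$.*
3. *(Running time) It runs in time $\widetilde O(n^2\log(n)/\varepsilon^4)$.*

*An exhaustive variant has the same accuracy with $T=\widetilde O(\log(n)/\varepsilon^2)$ and running time $\widetilde O(n^k\log(n)/\varepsilon^2)$.*

This answers Question 1. Both exponents of $1/\varepsilon$ in the observation time are the right ones.

**Theorem 1.2 (Lower bounds; see Proposition 6.1 and Theorem 6.3).**

1. *Every algorithm needs $T=\Omega(\log(n)/\varepsilon^2)$, already for $k=1$, $d=5$ and $g=2$.*
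2. *Fix $\gamma>0$, $\mu<1$, $\zeta>0$ and $c$, and assume that sparse parity with noise is not fixed-parameter tractable. Then for some constants $k$ and $g$, no algorithm learns Lindbladians of degree $4$, for all $n$ and $\varepsilon$, with $T=O(n^c/\varepsilon^{4-\zeta})$ and running time $O((n/\varepsilon)^c)$.*

Under this assumption, the answer to Question 2 is a threshold. A passive learner has enough information at $T\approx\varepsilon^{-2}$, but escapes the parity barrier only at $T\approx\varepsilon^{-4}$. With chosen inputs, the hard instances are easy already at $\varepsilon^{-2}$ (Remark 6.5).

For closed systems, a bound on the one-site energy is enough. This covers summable power-law interactions with unknown geometry.

**Theorem 1.3 (Hamiltonians of any degree).** *Let $D=0$, let $k,g,\gamma,\mu$ be constants, and let the degree and initial state be arbitrary. With probability $0.99$, all $\lambda_P$ can be estimated to error $\varepsilon$ with $T=\widetilde O(\log^2(n)/\varepsilon^4)$ in time $\widetilde O(n^2\log(n)/\varepsilon^6)$. Exhaustive search needs only $T=\widetilde O(\log^2(n)/\varepsilon^2)$.*

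*Even for non-constant $k$, all pair weights $\sum_{R:\,i,j\in\operatorname{supp}R}\lambda_R^2$ can be estimated to error $\varepsilon^2$ with $T=\operatorname{poly}(k)\cdot\widetilde O(\log^2(n)/\varepsilon^4)$.*

**Remark 1.4 (On the constants).** For fixed $k$, the constants in Theorem 1.1 are polynomial in $d,g,\gamma,1/\gamma$ and $1/\mu$. We have not optimized these polynomials. Some polynomial dependence on $d$ is necessary even for active learners [LTW26].

**Remark 1.5 (On time resolution).** The algorithms use only sums of outcomes over time bins. For constant parameters, these bins have width $\Omega(1/\log^2(1/\varepsilon))$.

### 1.2 Technical overview

**Virtual operations.** Multiplying a statistic by the outcome of a measurement of $\sigma$ inserts the map $\rho\mapsto\frac\mu2\{\sigma,\rho\}$ into its expectation. Products of at most four such maps span *all* linear maps on a qubit's operators. Chance bursts of measurements therefore stand in for state preparation, gates and resets. The bursts take time, and we remove this effect by extrapolating to zero duration.

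**An unknown environment.** We can act virtually on only a few qubits at once. The others are in a state that we do not control and that need not converge. We avoid a mixing assumption by estimating all statistics in the same random state $\bar\rho$, a time average of conditional states. The coefficients then satisfy a triangular linear system whose entries are also such statistics.

**Finding terms from pairs of qubits.** Suppose $H=Z_1Z_2\otimes C$. Seen from qubits 1 and 2, the first-order effect of $H$ is $\operatorname{tr}(C\bar\rho)$, which may vanish. Inserting the generator twice, with virtual operations in between, isolates $\operatorname{tr}(C^\dagger C\bar\rho)$. Measurement back-action keeps this quantity away from zero. So a test on two qubits detects a $k$-body term, with a signal of order $\varepsilon^2$.

**Hardness below $\varepsilon^{-4}$.** To first order in $\varepsilon$, a weak $k$-body term changes the likelihood of the record by a product of single-qubit quantities. We reproduce this change exactly from noisy parity examples, without knowing the parity. The two processes then differ by about $\varepsilon^2$ locally, so their relative entropy grows at rate about $\varepsilon^4$.

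### 1.3 Related work

| | Access | Generator | Evolution time | Exponent of $n$ in running time |
|---|---|---|---|---|
| [BLMT24] | fresh states and control | Hamiltonian | $1/\varepsilon$ | $2$ |
| [LTW26] | fresh states | Lindbladian | $1/\varepsilon^2$ | $k$ |
| **This work** | one record | Lindbladian | $1/\varepsilon^2$ | $k$ |
| **This work** | one record | Lindbladian | $1/\varepsilon^4$ | $2$ |

*Structure learning at constant locality, degree and energy, ignoring logarithms.*

**Learning quantum dynamics.** Other recent Lindbladian learners [ACG+26, IRG+26, ZG26] also use repeated state preparation. Several of our ingredients have precedents in the active setting. Polynomial extrapolation in time appears in [SMD+24, Car24]. Diagonal entries of the process matrix are used to find candidate terms in [IRG+26]. Our triangular system is a state-dependent version of the "confusion" between terms studied in [LTW26]. The search in Section 5.2 is the Goldreich–Levin search of [BLMT24], with its queries answered from the record.

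**Monitored systems.** Estimation from continuous measurement has a long history, including identifiability and asymptotic statistics [Mab96, GK15]. Exact formulas for signal correlators are known [Til18] and have been used to fit parameters [GRT24]. We are not aware of an earlier structure learning guarantee for many-body systems in this model.

**Classical learning problems.** Using temporal correlations to avoid noisy parity is an idea from learning under random walks [BMOS05]. The closest analogue of Theorem 1.1 is the result of Gaitonde, Moitra, and Mossel [GMM25], where the state is fully observed. The maximal-monomial step in Lemma 4.3 follows [KM17].

### 1.4 Discussion

Our results weaken the access that the learner needs. They do not improve on the Heisenberg scaling that control gives for closed systems. We leave three questions open.

1. Does the threshold at $\varepsilon^{-4}$ persist for projective measurements, or for $D=0$? Our hard instances use $\mu<1$ and local depolarizing noise.
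2. Can the bin width be made independent of $\varepsilon$?
3. What can be learned if only one axis per qubit is monitored?

## 2 Background

### 2.1 Linear algebra

A *Pauli* is a tensor product of the matrices $I,X,Y,Z$. Its support is the set of qubits on which it is not $I$, and $|P|$ is the size of this set. The support of a pair $(P,Q)$ is $\operatorname{supp}P\cup\operatorname{supp}Q$. The letter $\sigma$ always denotes a Pauli with $|\sigma|=1$. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the operator and trace norms, and define
$$\mathcal J_\sigma(\rho)=\tfrac12\{\sigma,\rho\},\qquad \mathcal R_i(\rho)=\tfrac{I}{2}\otimes\operatorname{tr}_i\rho,\qquad \mathcal R_S=\prod_{i\in S}\mathcal R_i .$$

A *term* of (1) is a summand with a nonzero coefficient $\lambda_P$ or $D_{P,Q}$. Its support is that of $P$ or $(P,Q)$, respectively. The adjoint of a term annihilates every operator supported outside the term's support.

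### 2.2 Monitored systems

**Definition 2.1 (Monitored trajectory).** Each of the $3n$ Paulis $\sigma$ has an independent Poisson clock of rate $\gamma$. When it rings (a *click*), the measurement with Kraus operators $K_\pm=\sqrt{(I\pm\mu\sigma)/2}$ is applied. The time, $\sigma$ and the outcome $\pm1$ are recorded. Between clicks the state evolves under $\mathcal L$. For a time interval $J$, let $y_\sigma(J)$ be the sum of the outcomes of the $\sigma$-clicks in $J$.

Write $K_\pm=(\alpha I\pm\beta\sigma)/\sqrt2$, with $\alpha\ge\beta>0$, $\alpha^2+\beta^2=1$ and $2\alpha\beta=\mu$. Then
$$K_+\rho K_+-K_-\rho K_-=\mu\mathcal J_\sigma(\rho),\qquad K_+\rho K_++K_-\rho K_-=\rho+\beta^2(\sigma\rho\sigma-\rho).$$
Averaged over the record, the state therefore evolves under the Lindbladian
$$\mathcal G=\mathcal L+\kappa\sum_i(\mathcal R_i-\mathrm{id}),\qquad \kappa=4\gamma\beta^2\in[\gamma\mu^2,\,2\gamma].$$

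**Fact 2.2 (Correlators; compare [Til18]).** *If the state at time $0$ is $\rho$, and $J_1<\dots<J_r$ are disjoint intervals, then*
$$\mathbb E\prod_{j=1}^r y_{\sigma_j}(J_j)=(\gamma\mu)^r\int_{J_1\times\dots\times J_r}\operatorname{tr}\Big[\mathcal J_{\sigma_r}e^{(t_r-t_{r-1})\mathcal G}\cdots\mathcal J_{\sigma_1}e^{t_1\mathcal G}(\rho)\Big]\,dt .$$

*Proof.* Expand the product as a sum over tuples of clicks, and condition on the clocks. Each selected click contributes $\mu\mathcal J_\sigma$, and every other click contributes its outcome-averaged channel. By the Mecke formula for Poisson processes, the sum becomes $\gamma^r\int dt$, with the other clicks still Poisson. Averaging over those clicks gives $e^{u\mathcal G}$ on a gap of length $u$. ∎

In Sections 3–5 we assume $k\ge2$ and rescale time so that $g+2\gamma\le1$. Then $\mathcal G$ has one-site energy at most $1$ and degree at most $d+3$.

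The maps $\rho\mapsto P\rho Q$ form a basis of the linear maps on operators, so there is a unique expansion
$$\mathcal G(\rho)=\sum_{P,Q}\chi_{P,Q}\,P\rho Q,$$
in which $P$ and $Q$ may equal $I$.

**Fact 2.3.** *The matrix $\chi$ is Hermitian and has the following properties.*

1. *For $P,Q\ne I$ we have $\chi_{P,Q}=D_{P,Q}$, except that $\chi_{\sigma,\sigma}=D_{\sigma,\sigma}+\kappa/4$. This block is positive semidefinite, with diagonal at most $1$.*
2. *$\lambda_P=-\operatorname{Im}\chi_{P,I}$.*
3. *Nonzero entries have support of size at most $k$. Those whose support contains a given qubit have total modulus at most $2$, and there are at most $\Delta:=3(d+3)$ of them.*

Indeed, $\sum D_{P,Q}QP$ is Hermitian, so the anticommutators in (1) contribute only to the real part of $\chi_{P,I}$. Each term of $\mathcal G$ contributes to at most three entries, all supported within its own support. It thus suffices to learn the entries of $\chi$ other than $\chi_{I,I}$.

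## 3 Estimating moments of the generator

A *word* of length $r$ is a map
$$\mathcal W=\mathcal J_{\sigma_r}\mathcal G^{e_r}\cdots\mathcal J_{\sigma_1}\mathcal G^{e_1},\qquad e_j\in\{0,1\},\quad \sum_j e_j\le2 .$$
Nothing in this section uses the degree bound.

**Lemma 3.1.** *Let $\mathcal W$ be a word of length $r$, and let $0<\xi\le1/4$. There is a function $Y$ of the record on $[0,1]$, not depending on $\mathcal L$, such that for every initial state $\rho$,*
$$|\mathbb EY-\operatorname{tr}\mathcal W(\rho)|\le\xi,\qquad |Y|\le\Big(\frac{rk\log(1/\xi)}{\gamma\mu}\Big)^{O(r)} .$$

*Proof.* For $u\in\mathbb R_{\ge0}^r$, let
$$F(u)=\operatorname{tr}\big[\mathcal J_{\sigma_r}e^{u_r\mathcal G}\cdots\mathcal J_{\sigma_1}e^{u_1\mathcal G}(\rho)\big].$$
Let $E=\{j:e_j=1\}$ and $p=|E|$. Our target is the coefficient of $\prod_{j\in E}u_j$ in $F$.

*Taylor coefficients.* Apply the adjoint maps to $I$, and track the $\ell_1$ norm of the Pauli coefficients. A map $\mathcal J_\sigma$ does not increase this norm, and adds at most one qubit to the support of each Pauli. The adjoint of $\mathcal G$ sends a Pauli of weight $w$ to a combination of Paulis of weight at most $w+k$, with $\ell_1$ norm at most $2w$. A product containing $j$ copies of $\mathcal G$ is therefore bounded by
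$$\prod_{l<j}2(r+lk)\le(2(r+k))^jj! .$$
By the multinomial theorem, the degree-$j$ part of $F$ is at most $(2(r+k)\sum_lu_l)^j$ in modulus.

*Bins.* For $h>0$ and $U\subseteq E$, use the bins $J_j=[n_jh,(n_j+1)h)$, where $n_j=j-1+|U\cap\{1,\dots,j\}|$. Independent uniform points in these bins have gap vector $h(z+1_U)$. Here $z\ge0$ is a random vector whose law depends on neither $h$ nor $U$, and the entries of $z+1_U$ sum to at most $r+2$. By Fact 2.2, the statistic
$$Y_h=h^{-p}(\gamma\mu h)^{-r}\sum_{U\subseteq E}(-1)^{p-|U|}\prod_jy_{\sigma_j}(J_j)$$
has expectation
$$G(h)=h^{-p}\,\mathbb E_z\sum_{U\subseteq E}(-1)^{p-|U|}F(h(z+1_U)).$$
The alternating sum kills polynomials of degree less than $p$, and extracts the target from the degree-$p$ part. Hence $G(h)=\sum_{j\ge0}G_jh^j$, with
$$G_0=\operatorname{tr}\mathcal W(\rho),\qquad |G_j|\le4h_0^{-j-2},\qquad h_0:=\frac1{2(r+k)(r+2)} .$$

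*Extrapolation.* Let $h_1,\dots,h_L$ be the Chebyshev nodes of $[0,h_0/2]$. They are all at least $h_{\min}:=h_0/(8L^2)$, and their bins lie in $[0,1]$. Let $w_l$ be the Lagrange weights for evaluation at $0$. The standard bound on the Lebesgue constant gives $\sum_l|w_l|\le1+\frac2\pi\log L\le L$. On $[0,h_0/2]$, the terms of $G$ with $j\ge L$ sum to at most $8h_0^{-2}2^{-L}$. So $\sum_lw_lY_{h_l}$ has bias at most $8Lh_0^{-2}2^{-L}$.

*Truncation.* Define $Y$ as this sum, with every bin value of modulus greater than $L$ replaced by $0$. The click counts $N_j$ in the bins of one product are independent Poisson variables of mean $\gamma h\le1$. They satisfy $\mathbb E[N_j;\,N_j>L]\le\gamma h/L!$, so truncation adds bias at most $4Lr\,h_{\min}^{-2}\mu^{-r}/L!$.

Both biases are at most $\xi/2$ for some $L=O(\log(rk/\xi)+r\log(2/\mu))$. Finally, $|Y|\le4Lh_{\min}^{-2}\big(L/(\gamma\mu h_{\min})\big)^r$, which gives the stated bound. ∎

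We apply the lemma along one trajectory as follows. Divide time into $N$ epochs, each consisting of a *wait* of length $s$ followed by a *window* of length $1$. The learner ignores the clicks in the waits. Let $\rho_t$ be the state at the start of window $t$, conditioned on the records of the earlier windows, and put
$$\bar\rho=\frac1N\sum_{t=1}^N\rho_t .$$
The state $\bar\rho$ is random and unknown. Since the waits are ignored, it always has the form
$$\bar\rho=e^{s\mathcal G}(\rho')\quad\text{for some state }\rho'. \tag{2}$$

Let $Y_t$ be the statistic of Lemma 3.1 in window $t$, and let $B$ bound its modulus. Its conditional mean given the earlier windows is within $\xi$ of $\operatorname{tr}\mathcal W(\rho_t)$. Azuma's inequality gives
$$\Pr\Big[\Big|\frac1N\sum_tY_t-\operatorname{tr}\mathcal W(\bar\rho)\Big|>2\xi\Big]\le2e^{-N\xi^2/(8B^2)} . \tag{3}$$

## 4 Estimating local pieces of the generator

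### 4.1 Virtual operations

Let $(P,Q)\ne(I,I)$ have support $S$. Define
$$\mathcal G_{P,Q}(\rho)=\sum_{A,B}\chi_{PA,QB}\,A\rho B,$$
where $A$ and $B$ range over Paulis supported outside $S$. Our algorithms use three kinds of statistics:
$$m_R=\operatorname{tr}(R\bar\rho),\qquad a_{P,Q}=\operatorname{tr}\mathcal G_{P,Q}(\bar\rho),\qquad b_P=\operatorname{tr}\mathcal G_{I,P}\mathcal G_{P,I}(\bar\rho).$$

**Lemma 4.1.** *For Paulis $P,Q$ on a nonempty set $S$, let $\mathcal E_{P\leftarrow Q}$ be the linear map on operators on $S$ that sends $Q$ to $P$ and all other Paulis to $0$. It is a product of at least one and at most $4|S|$ maps $\mathcal J_\sigma$.*

*Proof.* By taking tensor products, it suffices to treat one qubit. There, $\mathcal J_\sigma=\mathcal E_{\sigma\leftarrow I}+\mathcal E_{I\leftarrow\sigma}$. For $\tau\ne\sigma$ in $\{X,Y,Z\}$, multiplying out gives
$$\mathcal E_{\sigma\leftarrow\tau}=\mathcal J_\sigma\mathcal J_\tau,\quad \mathcal E_{\sigma\leftarrow I}=\mathcal J_\sigma\mathcal J_\tau^2,\quad \mathcal E_{I\leftarrow\sigma}=\mathcal J_\tau^2\mathcal J_\sigma,$$
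$$\mathcal E_{\sigma\leftarrow\sigma}=\mathcal J_\sigma\mathcal J_\tau^2\mathcal J_\sigma,\quad \mathcal E_{I\leftarrow I}=\mathcal J_\tau^2\mathcal J_\sigma^2 .\qquad∎$$

**Proposition 4.2.** *Let $w\le k$ and $0<\xi\le1/4$, and let the wait $s$ be arbitrary. With*
$$N=\Big(\frac{k\log(1/\xi)}{\gamma\mu}\Big)^{O(w)}\frac{\log(n/\delta)}{\xi^2}$$
*epochs, there are estimates of all statistics $m_R,a_{P,Q},b_P$ with support size at most $w$ that are simultaneously accurate to $\xi$ with probability $1-\delta$. Once the bin sums are formed, each estimate takes time $N\cdot2^{O(w)}\log(k/(\mu\xi))$ to compute.*

*Proof.* Fix $S$, and write $\mathcal G=\sum_{P,Q}\mathcal E_{P\leftarrow Q}\otimes\mathcal T_{P,Q}$, where $P,Q$ are Paulis on $S$ and $\mathcal T_{P,Q}$ acts outside $S$. Then
$$\mathcal E_{I\leftarrow P}\,\mathcal G\,\mathcal E_{Q\leftarrow I}=\mathcal R_S\otimes\mathcal T_{P,Q},$$
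and by Lemma 4.1 the left side is a word.

The maps $\mathcal G_{P,Q}$ are coefficients of $\mathcal G$ in a second basis of the maps on $S$, namely $\rho\mapsto P\rho Q$. Both bases are orthogonal, and the change-of-basis coefficients have modulus at most $1$. Thus $\mathcal R_S\otimes\mathcal G_{P,Q}$ is a known linear combination of $16^{|S|}$ words, each of length at most $8|S|$ and containing one $\mathcal G$.

Taking the trace of this map, or of a product of two such maps, applied to $\bar\rho$ gives $a_{P,Q}$ or $b_P$. Also, $m_R$ is the trace of $\prod_{i\in\operatorname{supp}R}\mathcal J_{R_i}$ applied to $\bar\rho$. Apply (3) with accuracy $\xi/2^{O(w)}$, and take a union bound over the $(3n)^{O(w)}$ words of length at most $16w$. ∎

### 4.2 Finding unknown terms time-efficiently

Here we use the degree bound, and set
$$s=\frac1{16k\Delta^3(2\Delta)^{2k}},\qquad c_0=\frac{(\kappa s/2)^k}{8(2\Delta)^{2k}} . \tag{4}$$

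**Lemma 4.3 (Back-action prevents cancellation).** *Let $C=\sum_Ac_AA$ be a complex combination of at most $\Delta$ Paulis of weight at most $k$. Then $\operatorname{tr}(C^\dagger C\bar\rho)\ge c_0\max_A|c_A|^2$.*

*Proof.* Let $x=\max_A|c_A|$. Choose $A_0$ maximizing $|c_A|(2\Delta)^{|A|}$, and let $S=\operatorname{supp}A_0$. Write $C=\sum_RR\otimes C_R$, with $R$ ranging over Paulis on $S$.

Every other Pauli that agrees with $A_0$ on $S$ has larger weight, so its coefficient is at most $|c_{A_0}|/(2\Delta)$ in modulus. Hence $\|C_{A_0}-c_{A_0}I\|\le|c_{A_0}|/2$. For every state $\rho'$, it follows that
$$\operatorname{tr}\big(C^\dagger C\,\mathcal R_S(\rho')\big)=\sum_R\operatorname{tr}\big(C_R^\dagger C_R\operatorname{tr}_S\rho'\big)\ge\frac{|c_{A_0}|^2}4\ge\frac{x^2}{4(2\Delta)^{2k}} . \tag{5}$$

Now take $\rho'$ from (2). View $e^{s\mathcal G}$ as evolution under the Lindbladian $\mathcal G-\kappa\sum_{i\in S}(\mathcal R_i-\mathrm{id})$, interrupted by resets $\mathcal R_i$, $i\in S$, at Poisson rate $\kappa$. With probability at least $(\kappa s/2)^k$, every qubit of $S$ is reset. Condition on such reset times.

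Let $V$ be the union of the supports of the Paulis in $C$, so $|V|\le k\Delta$. Between resets, only terms meeting $V$ move the marginal on $V$, and they do so at speed at most $2|V|$ in trace norm. The final marginal is therefore within $2k\Delta s$ of that of $\mathcal R_S(\rho')$. Since $\|C\|\le\Delta x$, our choice of $s$ loses at most half of (5). All other reset times contribute nonnegatively. ∎

Fix $0<\eta\le1$, and put $\theta=c_0^3\eta^2/(64\Delta^4)$. Given estimates accurate to $\theta/3$, define a graph $\Gamma$ on the qubits. Join $i$ and $j$ if, for some Pauli $P$ with support $\{i,j\}$,
$$\max\big(|\hat a_{P,P}|,\,|\hat b_P|\big)\ge\theta/2 .$$

**Proposition 4.4 (Pair test).** *The graph $\Gamma$ has degree at most $k\Delta$. If $|\chi_{P',Q'}|\ge\eta$, then $\operatorname{supp}P'$ and $\operatorname{supp}Q'$ are both cliques of $\Gamma$.*

*Proof.* If no nonzero entry of $\chi$ has both $i$ and $j$ in its support, then $a_{P,P}=b_P=0$. This gives the degree bound.

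Since $\chi$ is Hermitian, it suffices to prove the second claim for $P'$. Take distinct $i,j\in\operatorname{supp}P'$, and let $P$ be the restriction of $P'$ to these qubits. We show that $\max(|a_{P,P}|,|b_P|)\ge\theta$.

*Case 1: $\chi_{PA,PA}\ge\theta/c_0$ for some $A$.* The matrix $(\chi_{PA,PB})_{A,B}$ is positive semidefinite. Write it as $\sum_lv_lv_l^\dagger$, and put $C_l=\sum_Bv_l(B)B$. Each $C_l$ involves only the at most $\Delta$ Paulis $B$ with $\chi_{PB,PB}\ne0$. By Lemma 4.3,
$$a_{P,P}=\sum_l\operatorname{tr}(C_l^\dagger C_l\bar\rho)\ge c_0\sum_l|v_l(A)|^2=c_0\,\chi_{PA,PA}\ge\theta .$$

*Case 2: $\chi_{PA,PA}<\theta/c_0$ for all $A$.* By Fact 2.3(1), for every $A$ and every $Q\ne I$,
$$|\chi_{PA,Q}|\le\sqrt{\theta/c_0}=\frac{c_0\eta}{8\Delta^2}<\eta .$$
So $Q'=I$. Let $C=\sum_A\chi_{PA,I}A$. Its largest coefficient has modulus $x\ge\eta$, and $\|C\|\le\Delta x$.

The maps $\mathcal G_{P,I}$ and $\mathcal G_{I,P}$ differ from $\rho\mapsto C\rho$ and $\rho\mapsto\rho C^\dagger$, respectively, by maps of induced trace norm at most $\upsilon:=c_0\eta/(8\Delta)$. Using Lemma 4.3 again,
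$$|b_P|\ge c_0x^2-2\Delta x\upsilon-\upsilon^2\ge c_0\eta^2/2\ge\theta .\qquad∎$$

## 5 Algorithm

**Theorem 5.1.** *Suppose $k\ge2$, $g+2\gamma\le1$ and $\varepsilon,\delta\in(0,1/4]$. There is a factor*
$$\Lambda=\Big(\frac{kd}{\gamma\mu}\Big)^{O(k^2)}\log^{O(k)}(1/\varepsilon)\,\log(n/\delta)$$
*such that the following holds. With probability $1-\delta$, Algorithm 5.2 estimates every entry of $\chi$ other than $\chi_{I,I}$ to error $\varepsilon$, and estimates zero entries as zero. It uses observation time $\Lambda/\varepsilon^4$ and running time $\Lambda n^2/\varepsilon^4$. The exhaustive variant uses $\Lambda/\varepsilon^2$ and $\Lambda n^k/\varepsilon^2$.*

### 5.1 Proof of the main theorem

> **Algorithm 5.2 (Learning from one trajectory).**
>
> 1. Set $\eta=\varepsilon/(4\Delta)^k$ and $\varepsilon_j=(4\Delta)^{k+1-j}\eta$.
> 2. Observe the system as in Proposition 4.2, with $w=k$, $\xi=\theta/3$, and $s$ from (4). Clip each $\hat m_R$ to $[-1,1]$.
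> 3. Build $\Gamma$. Call $(P,Q)\ne(I,I)$ a *candidate* if its support has size at most $k$ and both $\operatorname{supp}P$ and $\operatorname{supp}Q$ are cliques. All other pairs get $\hat\chi_{P,Q}=0$.
> 4. For $j=k,k-1,\dots,1$, and each candidate with support size $j$, compute
> $$\tilde\chi_{P,Q}=\hat a_{P,Q}-\sum_{(A,B)\ne(I,I)}\hat\chi_{PA,QB}\,\hat m_{BA}.$$
> Here $A,B$ lie outside the support of $(P,Q)$, and $\hat m$ is extended linearly with $\hat m_I=1$. Set $\hat\chi_{P,Q}=\tilde\chi_{P,Q}$ if $|\tilde\chi_{P,Q}|>\varepsilon_j/2$, and $\hat\chi_{P,Q}=0$ otherwise.
>
> **Exhaustive variant.** Take $\xi=\eta/3$, and let $\Gamma$ be the complete graph.

*Proof of Theorem 5.1.* Assume that all estimates from Proposition 4.2 are accurate. In both variants $\xi\le\eta/3$.

We show by downward induction on $j$ that pairs of support size $j$ satisfy $|\hat\chi_{P,Q}-\chi_{P,Q}|\le\varepsilon_j$, and that $\hat\chi_{P,Q}=0$ whenever $\chi_{P,Q}=0$. This is trivial for sizes above $k$. Non-candidates have $|\chi_{P,Q}|<\eta$ by Proposition 4.4, so the claim holds for them.

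For a candidate, the definition of $a_{P,Q}$ gives the exact identity
$$\chi_{P,Q}=a_{P,Q}-\sum_{(A,B)\ne(I,I)}\chi_{PA,QB}\operatorname{tr}(BA\bar\rho).$$
Every entry in this sum has support strictly containing that of $(P,Q)$. By Fact 2.3(3), at most $\Delta$ of these entries are nonzero, and their total modulus is at most $2$. The induction hypothesis yields
$$|\tilde\chi_{P,Q}-\chi_{P,Q}|\le\xi+\Delta\varepsilon_{j+1}+2\xi\le2\Delta\varepsilon_{j+1}=\varepsilon_j/2 .$$
Rounding completes the inductive step, and $\varepsilon_1=\varepsilon$.

The observation time is $(s+1)N\le2N$. Building $\Gamma$ requires $O(n^2)$ statistics. At most $n(k\Delta)^{O(k)}$ Paulis are supported on cliques, so there are $n^2(k\Delta)^{O(k)}$ candidates. Each needs at most $\Delta+1$ statistics. The exhaustive variant has $O((16n)^k)$ candidates. Substituting the two values of $\xi$ into Proposition 4.2 gives the stated bounds. ∎

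To deduce Theorem 1.1, run the algorithm with accuracy $\varepsilon/2$ and read off $\lambda$ and $D$ using Fact 2.3. Then set all estimates of modulus at most $\varepsilon/2$ to zero.

### 5.2 Application to Hamiltonians of unbounded degree

We use the following entropy contraction [ABIN96, MSW16]. If each qubit is independently replaced by $I/2$ with probability $p$, then the relative entropy to $I/2^n$ is multiplied by at most $1-p$.

*Proof of Theorem 1.3.* Unitary evolution preserves this relative entropy, which is at most $n\log2$. So when $D=0$, the Lie–Trotter formula and Pinsker's inequality give
$$\|e^{s\mathcal G}(\rho')-I/2^n\|_1\le\sqrt{2ne^{-\kappa s}} .$$
Take $s=\kappa^{-1}\log(2n/\xi^2)$. By (2), $\bar\rho$ is then within $\xi$ of $I/2^n$.

For $P\ne I$, the maps $\mathcal G_{P,I}$ and $\mathcal G_{I,P}$ are exactly $\rho\mapsto C\rho$ and $\rho\mapsto\rho C^\dagger$, where $C=-\mathrm i\sum_A\lambda_{PA}A$ has norm at most $1$. Therefore
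$$|a_{P,I}+\mathrm i\lambda_P|\le\xi,\qquad |b_P-W_P|\le\xi,\qquad W_P:=\sum_A\lambda_{PA}^2 .$$
The first inequality, with $\xi=\varepsilon/2$, gives the exhaustive algorithm. A pair weight is the sum of nine values $W_P$ with $|P|=2$. So the second inequality and Proposition 4.2, with $w=2$ and $\xi=\varepsilon^2/18$, give the claim about pair weights.

For the fast algorithm, take $\xi=\varepsilon^2/8$, and *keep* a tested Pauli $P$ if $\operatorname{Re}\hat b_P\ge\varepsilon^2/2$. First test all Paulis of weight one. Then repeatedly test all one-qubit extensions of kept Paulis, up to weight $k$.

If $|\lambda_R|\ge\varepsilon$, every non-identity restriction $P$ of $R$ has $W_P\ge\varepsilon^2$, so $R$ is reached and kept. Conversely, kept Paulis have $W_P\ge\varepsilon^2/4$, while
$$\sum_{P\ne I}W_P\le2^k\sum_R\lambda_R^2\le2^kn .$$
Thus $O(n/\varepsilon^2)$ Paulis are kept and $O(n^2/\varepsilon^2)$ are tested, each in time $\widetilde O(\log(n)/\varepsilon^4)$. Output $-\operatorname{Im}\hat a_{P,I}$ for each kept $P$, and zero for the rest. ∎

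## 6 Lower bounds

We return to arbitrary units of time. A learner is required to succeed with probability $2/3$.

### 6.1 The statistical threshold

**Proposition 6.1.** *For $n\ge4$ and $\varepsilon\le1/12$, learning $1$-local Lindbladians with $d=5$ and $g=2$ requires $T=\Omega(\log(n)/\varepsilon^2)$.*

*Proof.* At rate $1$, reset each qubit to $|0\rangle$ or $|1\rangle$ according to a coin flip. The coins are fair except on one hidden qubit $j$, where the probabilities are $(1\pm12\varepsilon)/2$. The coefficients are $D_{\sigma,\sigma}=1/4$ and $D_{X_j,Y_j}=-D_{Y_j,X_j}=-3\mathrm i\varepsilon$, so a learner identifies $j$.

The record is a randomized function of the reset times and coins. Their relative entropy with respect to the fair case is at most $(12\varepsilon)^2T$. Fano's inequality gives $(12\varepsilon)^2T\ge\frac23\log n-\log2$. ∎

### 6.2 The computational threshold

In sparse parity with noise, one must find a hidden nonempty set $S\subseteq\{1,\dots,n\}$ from independent examples $(x,b)$. Here $x\in\{\pm1\}^n$ is uniform, and $b$ equals $x^S=\prod_{j\in S}x_j$, negated with probability $1/4$. The following is weaker than the usual conjecture that time $n^{\Omega(|S|)}$ is needed.

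**Assumption 6.2.** There is no constant $c'$ such that, for every fixed $|S|$, a randomized algorithm finds $S$ with probability $1/2$ in time $O(n^{c'})$.

**Theorem 6.3.** *Fix $\gamma>0$, $\mu\in(0,1)$, $\zeta\in(0,1)$ and $c\ge1$. Suppose that for all constants $k$ and $g$, some classical algorithm learns $k$-local Lindbladians of degree $4$ and one-site energy $g$, for all $n$ and $\varepsilon$, with observation time $O(n^c\varepsilon^{-4+\zeta})$ and running time $O((n/\varepsilon)^c)$. Then Assumption 6.2 is false.*

The proof compares two processes that agree to first order. We first isolate that comparison.

Consider finitely many independent random variables with joint law $\mathbb P_0$. Each is attached to a subinterval of $[0,T]$ of length at most $\ell$, called its *cell*. An *$\omega$-expansion* is a probability density with respect to $\mathbb P_0$ of the form
$$\Xi=1+\sum_{r\ge1}\int_{0\le t_1<\dots<t_r\le T}f(t_1,\dots,t_r)\,dt,$$
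where:

- $|f(t_1,\dots,t_r)|\le\omega^r$;
- $f(t_1,\dots,t_r)$ depends only on the variables whose cells contain some $t_j$;
- $f(t_1,\dots,t_r)=f(t_1,\dots,t_j)\,f(t_{j+1},\dots,t_r)$ whenever $t_{j+1}-t_j>\ell$.

**Lemma 6.4.** *Suppose $\alpha:=\omega\ell$ is below a sufficiently small absolute constant. Two $\omega$-expansions with the same first-order term $f(t)$ have relative entropy $O((1+T/\ell)\alpha^4)$.*

*Proof.* Cut $[0,T]$ into consecutive blocks $J_1,J_2,\dots$ of length $\ell$, the last possibly shorter. For a set $A$ of blocks, let $\Xi(A)$ be the expansion with all times restricted to $A$.

For a run $R$ of consecutive blocks, let $\phi(R)$ be the contribution of the tuples that occupy exactly the blocks of $R$. Then
$$|\phi(R)|\le(e^\alpha-1)^{|R|}\le(2\alpha)^{|R|},\qquad \phi(\{J\})=\int_Jf(t)\,dt+O(\alpha^2).$$
Let $R^+$ be $R$ together with its neighboring blocks. For $J\in A$, factorization gives
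$$\Xi(A)=\Xi(A\setminus J)+\sum_{R:\,J\in R\subseteq A}\phi(R)\,\Xi(A\setminus R^+). \tag{6}$$

As is standard for polymer models, we show by induction on $|A|$ that $|\Xi(A)/\Xi(A\setminus J)-1|\le4\alpha$. The quotient $\Xi(A\setminus R^+)/\Xi(A\setminus J)$ is a product of at most $|R|+1$ inverses of ratios covered by the induction hypothesis. At most $j$ runs of length $j$ contain $J$. So the deviation is at most
$$\sum_{j\ge1}j(2\alpha)^j(1-4\alpha)^{-j-1}\le4\alpha .$$
Substituting these bounds back into (6) gives
$$\frac{\Xi(A)}{\Xi(A\setminus J)}=1+\int_Jf(t)\,dt+O(\alpha^2). \tag{7}$$

Now reveal the variables in stages, where stage $b$ reveals those whose cells start in $J_b$. Let $\Xi_b$ and $f_b$ be the $\mathbb P_0$-conditional expectations of $\Xi$ and $f$ after stage $b$. The two factors in the factorization property depend on disjoint sets of variables, so $\Xi_b$ is again an $\omega$-expansion.

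The terms $f_b$ and $f_{b-1}$ agree on tuples that avoid $J_b\cup J_{b+1}$. Removing these two blocks from both expansions by (7), we get
$$\frac{\Xi_b}{\Xi_{b-1}}=1+\int_{J_b\cup J_{b+1}}\big(f_b(t)-f_{b-1}(t)\big)\,dt+O(\alpha^2).$$
This is the conditional density of stage $b$. For the two given expansions, these densities are at least $1/2$ and differ pointwise by $O(\alpha^2)$. Their $\chi^2$-divergence, and hence their relative entropy, is $O(\alpha^4)$. The chain rule finishes the proof. ∎

*Proof of Theorem 6.3.* Let $k=|S|+1$ and $K=S\cup\{0\}$. On qubits $0,\dots,n$, initially maximally mixed, consider
$$\mathcal L_S=-\mathrm i\lambda[Z_K,\cdot\,]+\nu\sum_j(\mathcal R_j-\mathrm{id}),\qquad Z_K=\prod_{j\in K}Z_j,\quad\lambda=3\varepsilon .$$
The constant $\nu$ is chosen below. This Lindbladian has degree $4$ and constant one-site energy, and learning it to error $\varepsilon$ reveals $S$.

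Set $\varepsilon=n^{-\lceil4c/\zeta\rceil}$ and $T=\varepsilon^{-4+\zeta/2}$. For large $n$, a record of length $T$ suffices for the learner, and $nT\le\varepsilon^{-5}$. We will sample such a record, up to total variation distance $o(1)$, from parity examples.

**The schedule.** Treat the dissipator as resets at Poisson rate $\nu$. Sample all reset times and click times; their law does not depend on $S$. The resets cut each qubit's timeline into cells. Put
$$\ell=\log^2(1/\varepsilon),\qquad m=\Big\lceil\frac{7\log(1/\varepsilon)}{\log(1+\nu/(3\gamma))}\Big\rceil,\qquad W=\Big(\frac{1+\mu}{1-\mu}\Big)^m .$$
A cell is longer than $\ell$ with probability at most $e^{-\nu\ell}$, and contains more than $m$ clicks with probability at most $\varepsilon^7$. The expected number of cells is $O(\varepsilon^{-5})$. So with probability $1-o(1)$ neither event occurs for any cell, and we condition on such a schedule.

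Choose $\nu$, depending only on $k,\gamma,\mu,\zeta$, so large that $W^k=O(\varepsilon^{-\zeta/20})$ and $2^m=O(1/\varepsilon)$. Let $\omega=2\lambda W^k$.

**The true law.** Let $\mathbb P_0$ be the law of the outcomes when $\lambda=0$. Under $\mathbb P_0$ the cells are independent. In a cell with $p$ clicks, each outcome string has probability at least $((1-\mu)/2)^p$.

Expand the true outcome probabilities in a Dyson series in $\lambda$. An insertion at time $t$ is one of the product maps $\rho\mapsto-\mathrm i\lambda Z_K\rho$ and $\rho\mapsto\mathrm i\lambda\rho Z_K$. Each summand therefore factors into single-qubit traces, one per cell, of modulus at most $((1+\mu)/2)^p$.

Divide by the probability under $\mathbb P_0$. A cell without insertions contributes $1$, and any other cell contributes at most $W$ in modulus. Since $r$ insertions touch at most $kr$ cells, and times more than $\ell$ apart share no cell, the true density is an $\omega$-expansion. Its first-order term is
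$$f(t)=2\lambda\operatorname{Im}\prod_{j\in K}w_j(t).$$
Here $w_j(t)$ is the ratio for the cell of qubit $j$ containing $t$, with $Z$ inserted on the left at time $t$.

The quantity $w_j(t)$ is defined for every qubit $j$, and is computable without knowing $S$. It satisfies $|w_j(t)|\le W$. It also satisfies $\mathbb E_0w_j(t)=\operatorname{tr}(Z/2)=0$, because outcome-averaged measurements are unital and trace preserving.

**The simulated law.** Choose $q\le1/\ell$ with $qe^{-q\ell}=2^k\omega$, which is possible for large $n$. Draw a Poisson process of rate $q$ on $[0,T+\ell]$. Retain a point $t\le T$ if there is no point in $(t,t+\ell]$. By the Mecke formula, the $r$-point correlation function of the retained points is $(2^k\omega)^r$ when all gaps exceed $\ell$, and zero otherwise. In particular, no cell contains two retained points.

For each retained $t$, draw a fresh example $(x,b)$ and a uniform angle $\varphi$. Sample the outcomes in the cells containing $t$ independently, with the following densities relative to $\mathbb P_0$:
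$$1+\frac{b}{W}\operatorname{Im}\big(e^{\mathrm i(k-1)\varphi}w_0(t)\big)\quad\text{on qubit }0,\qquad 1+\frac{x_j}{W}\operatorname{Re}\big(e^{-\mathrm i\varphi}w_j(t)\big)\quad\text{on qubit }j\ge1 .$$
Sample all other cells from $\mathbb P_0$.

The only nonconstant monomial in $(x,b)$ with nonzero mean is $bx^S$, whose mean is $1/2$. Averaging the product of the densities above, first over $(x,b)$ and then over $\varphi$, gives
$$1+\frac1{2W^k}\,\mathbb E_\varphi\Big[\operatorname{Im}\big(e^{\mathrm i(k-1)\varphi}w_0\big)\prod_{j\in S}\operatorname{Re}\big(e^{-\mathrm i\varphi}w_j\big)\Big]=1+\frac{\operatorname{Im}\prod_{j\in K}w_j}{(2W)^k}=1+\frac{f(t)}{2^k\omega}.$$
Now multiply over the retained points and average over their positions. The simulated density is the expansion whose $r$-th term is $\prod_jf(t_j)$ when all gaps exceed $\ell$, and zero otherwise. This is an $\omega$-expansion with the same first-order term as the true law.

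**Conclusion.** By Lemma 6.4, the relative entropy between the two laws is
$$O\big(T\omega^4\ell^4\big)=O\big(\varepsilon^{3\zeta/10}\log^8(1/\varepsilon)\big)=o(1).$$
So the learner, run on the simulated record, finds $S$ with probability $2/3-o(1)$. Each cell has $O(1/\varepsilon)$ outcome strings, whose probabilities are computed from products of $2\times2$ matrices. The total time is therefore polynomial in $n$, with an exponent depending only on $c$ and $\zeta$. This contradicts Assumption 6.2. ∎

**Remark 6.5 (On chosen inputs).** An active learner can prepare $|+\rangle$ on qubit $0$ and the $Z$-eigenstates given by $x$ on the other qubits. After unit time under $\mathcal L_S$, the mean of $Y_0$ is $c_1\varepsilon x^S+O(\varepsilon^2)$, for a constant $c_1>0$. Repeating the same input thus evaluates $x^S$ at any chosen point, and binary search finds $S$ in evolution time $\operatorname{polylog}(n)/\varepsilon^2$. The obstacle in Theorem 6.3 comes from passivity.
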